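# Optimal Kernel Shape for Generalized Correntropy Adaptive Filtering

Claude

*Autonomous unpublished manuscript*

***Abstract*—The generalized maximum correntropy criterion (GMCC) adds one parameter to ordinary correntropy, the kernel shape α. We determine how much this parameter can accelerate learning. For independent white Gaussian inputs and every symmetric unimodal noise density, we find the number of samples that a GMCC filter needs under the best schedule of shape, bandwidth and step-size. Our upper and lower bounds agree up to universal constants once the filter length exceeds an absolute constant and the logarithm of the sample size. The answer is governed by a Hölder seminorm of the square root of the error density. A histogram rule attains it without knowing the noise, and no log-concave error nonlinearity does better by more than a constant factor. For uniform noise with Gaussian outliers, the best squared weight error with $m$ weights, $n$ samples and $1\le\alpha\le A$ has order $m/(An)+(m/n)^2$. With a growing shape parameter, the filter therefore attains the optimal rate among all estimators.**

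***Key Words:*** *Generalized correntropy; shape parameter; sample complexity; Hölder information.*

## I. INTRODUCTION

The speed of an adaptive filter depends on how well its error nonlinearity suits the noise. Mean-square analyses identify the best nonlinearity with the score of the current error density, and its merit with the Fisher information [2, 3]; a parallel theory exists for perceptrons [4]. Since this density is unknown, one normally uses a parametric family.

The GMCC algorithm of Chen, Xing, Zhao, Zheng and Príncipe [1] is such a family, with shape $\alpha$ and bandwidth $\beta$. In their experiment with uniform noise and Gaussian outliers, $\alpha=6$ outperformed the ordinary maximum correntropy criterion (MCC, $\alpha=2$). Rules for varying the MCC bandwidth are available [5]. The experiment suggests a different question: *how much can be gained from the shape parameter, if it may grow as the filter converges?*

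Related work in statistics concerns batch estimators. For purely uniform noise and Gaussian input, the Chebyshev estimator has error $O(m\log m/n)$ [6]. Data-driven $L_q$ estimators also exploit the edges of the noise support [7], and have been developed for regression with symmetric log-concave errors [8]. They do not exploit a jump inside the support, which is what outliers produce. For a scalar location parameter, Compton and Valiant [9] treat such jumps, and symmetric log-concave mixtures generally, up to logarithmic factors.

In this work, we show that reducing the weight error from $R$ to $\varepsilon$ with $1\le\alpha\le A$ takes on the order of

$$m\int_\varepsilon^R\frac{ds}{s^3Q_A(s)}$$

samples, where $Q_A(s)$ is an explicit Hölder quotient. The upper bound is attained by a self-tuned GMCC filter. The lower bound holds even for schedules that know the noise law and the true weights. For the noise of the experiment above, the filter attains error of order $m/n$, which is minimax optimal. We know of no earlier estimator that attains this rate under outliers with $O(m)$ operations per sample.

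Several ideas are borrowed. Information of a Gaussian-smoothed density is used for finite-sample estimation in [10]. Interval counts on the Hellinger scale, and piecewise-constant approximation of log-concave mixtures, are used in [9]. Halving the error in stages with a narrowing update region follows the active perceptron [11].

Section II introduces $Q_A$, and Section III relates it to the GMCC nonlinearity. Section IV presents the self-tuned algorithm and Section V the matching lower bound. Section VI treats particular noise models, and Section VII concludes.

## II. HÖLDER INFORMATION

### *A. Definition*

Let $d(i)=W_0^TX(i)+v(i)$, with $W_0\in\mathbb R^m$. We make two assumptions.

**A1**: The inputs $X(i)$ are independent with law $N(0,I_m)$.

**A2**: The noise is i.i.d. and independent of the inputs. Its density $p$ is even and nonincreasing on $(0,\infty)$.

No moments of the noise are assumed. With $e(i)=d(i)-W(i-1)^TX(i)$, the GMCC recursion is

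$$W(i)=W(i-1)+\eta_if_{\alpha_i,\beta_i}(e(i))X(i),\qquad f_{\alpha,\beta}(e)=|e/\beta|^{\alpha-1}\exp(-|e/\beta|^\alpha)\operatorname{sign}(e).\tag{1}$$

This is [1, Eq. (31)] with a rescaled step-size. We write $\tilde W(i)=W_0-W(i)$, and $Z$ denotes an independent standard normal variable. The constants $c,C>0$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, are universal unless stated otherwise.

When $\|\tilde W\|=s$, the error has the law of $v+sZ$. Let $p_s$ be its density, and put

$$g_s=\sqrt{p_s},\qquad k_s=-p_s',\qquad I(s)=\int_{\mathbb R}k_s^2/p_s .$$

For $A\in[1,\infty]$, define the *Hölder information*

$$Q_A(s)=\sup_{x\ge0,\ h>0}\frac{\big(g_s(x)-g_s(x+h)\big)^2}{h+x/A}.\tag{2}$$

For bounded $p$ we also allow $s=0$, with $p_0=p$ and $p(0)=p(0+)$. For $0<\varepsilon\le R/2$, set

$$J_A=\int_\varepsilon^R\frac{ds}{s^3Q_A(s)}.\tag{3}$$

*Remark 1*: $Q_\infty(s)$ is the squared Hölder-$\frac12$ seminorm of $g_s$, whereas the Fisher information is $I(s)=4\int(g_s')^2$. The Cauchy–Schwarz inequality gives $Q_\infty\le I/4$. Also, $Q_1\le Q_A\le AQ_1$.

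### *B. Properties*

*Property 1*: For $x>0$ we have $k_s(x)>0$, and $k_s(x)\le22k_{2s}(x')$ whenever $x\le x'\le x+2s$. For $0\le x<y$, the quantity $s^3(p_s(x)-p_s(y))$ is nondecreasing in $s$ and log-convex in $s^{-2}$.

*Property 2*: For $0\le r\le s$ and $s>0$:

1) $0<Q_A(s)\lesssim p_s(0)/s\lesssim s^{-2}$;
2) $Q_A(s)\lesssim Q_A(r)$ and $Q_A(s)\asymp Q_A(2s)$;
3) there are $x\ge0$ and $h\ge s+x/A$ with $g_s(x)-g_s(x+h)\gtrsim\sqrt{Q_A(s)h}$;
4) $g_s(x)\le g_r(x)+\sqrt{Q_A(r)(2s+x/A)}$ for all $x\ge0$.

*Proof*: See Appendix A for both properties.

Every $s\in[\varepsilon,R]$ lies in an interval $[a,2a]\subset[\varepsilon,R]$. Hence Property 2 gives

$$\frac1{s^2Q_A(s)}\lesssim J_A\qquad(\varepsilon\le s\le R).\tag{4}$$

*Property 3*: For $0\le a\le b$,

$$\big(p_s(a)-p_s(b)\big)^2\le32Q_A(s)\Big(\int_a^bp_s+\frac{a\,p_s(a)}A\Big).\tag{5}$$

*Proof*: Write $Q=Q_A(s)$ and $d=g_s(a)-g_s(b)$. If $d^2\le8Qa/A$, use $p_s(a)-p_s(b)\le2g_s(a)d$. Otherwise (2) shows that $[a,a+d^2/(8Q)]$ lies in $[a,b]$, and that $g_s\ge g_s(a)-d/2$ on it. Thus $\int_a^bp_s\ge d^2(g_s(a)+g_s(b))^2/(32Q)$. ∎

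The Hölder information can be detected in a histogram. Fix $s\le r\le\sqrt2s$. For a bin width $\ell$, put

$$P_j=\Pr\{(j-1)\ell\le|v+rZ|<j\ell\},\qquad q(\ell,j)=\frac{\sqrt{P_{j-1}}-\sqrt{P_j}}{\ell}.\tag{6}$$

Call $(\ell,j)$ *admissible* if $\ell\in\{s,2s,4s,\dots\}$ and $j$ is an integer with $2\le j\le2A$.

*Property 4*: Some admissible pair satisfies $q(\ell,j)\gtrsim\sqrt{Q_A(s)}$.

*Property 5*: Let $(\ell,j)$ be admissible, with $q=q(\ell,j)\ge c_0\sqrt{Q_A(s)}$. Put

$$P=P_{j-1},\quad\alpha=j/2,\quad\beta=j\ell,\quad F(e)=\exp\big(-\big||e|-\beta\big|/(4\ell)\big).$$

Then $|f_{\alpha,\beta}|\le\min(1,3F)$ and, with constants depending only on $c_0$,

$$\mathbf E[F(v)^2]\lesssim P,\qquad\int_0^\infty f_{\alpha,\beta}\,k_t\gtrsim q\sqrt P\quad(s/4\le t\le2s).\tag{7}$$

*Proof*: See Appendix B for both properties.

## III. EFFICACY OF THE GMCC NONLINEARITY

The *efficacy* of a nonlinearity $f$ with $0<\int f^2p_s<\infty$ is

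$$\mathcal E_s(f)=\Big(\int_{\mathbb R}fk_s\Big)^2\Big/\int_{\mathbb R}f^2p_s .$$

For smooth $f$ this equals $(\mathbf Ef'(e))^2/\mathbf Ef(e)^2$. By the small step-size formula [1, Eq. (58)], its reciprocal governs the excess error at a given convergence speed. Its maximum over all $f$ is $I(s)$.

Let $\mathcal F_A$ be the class of odd functions that are nonnegative and log-concave on $(0,\infty)$, with $f(x)/x^A$ nonincreasing there. The last condition is dropped when $A=\infty$. The class is closed under nonnegative multiples and under clipping of $|f|$ at any level. It contains the GMCC and least mean $p$-power nonlinearities with exponents in $[1,A]$, and those of Huber, Hampel and Tukey. The class $\mathcal F_\infty$ also contains the dead-zone nonlinearities.

*Theorem 1*: For every $s>0$ and $A\in[1,\infty]$,

$$\sup_{1\le\alpha\le A,\ \beta>0}\mathcal E_s(f_{\alpha,\beta})\ \asymp\ \sup_{f\in\mathcal F_A}\mathcal E_s(f)\ \asymp\ Q_A(s).\tag{8}$$

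*Proof*: Apply Properties 4 and 5 with $r=t=s$. Since $F(v+sZ)\le F(v)\exp(|Z|/4)$, we have $\int f_{\alpha,\beta}^2p_s\lesssim P$. Therefore $\mathcal E_s(f_{\alpha,\beta})\gtrsim q^2\gtrsim Q_A(s)$. The bound $\mathcal E_s(f)\lesssim Q_A(s)$ on $\mathcal F_A$ is proved in Appendix C. ∎

*Remark 2*: Up to a universal factor, the two parameters of the GMCC kernel achieve as much as the whole infinite-dimensional class $\mathcal F_\infty$.

## IV. ADAPTIVE FILTERING WITH A SELF-TUNED KERNEL

### *A. Adaptive algorithm*

The algorithm is given $A$, a bound $R\ge\|\tilde W(0)\|$, a target $\varepsilon\le R/2$ and a failure probability $\delta\in(0,1)$. Set

$$K=\lceil\log_2(R/\varepsilon)\rceil,\quad\delta'=\frac{\delta}{2K},\quad M=m+16\log\frac1{\delta'},\quad\gamma_n=6\sqrt{\frac{\log(n/\delta')}n}.$$

For $s=R,R/2,\dots,R/2^{K-1}$, perform two steps on fresh samples.

1) *Tuning.* Hold the weights fixed and record $|e(i)+sZ_i|$, with independent standard normal $Z_i$. After $n=2,4,8,\dots$ records, evaluate (6) with empirical frequencies. Stop as soon as the largest value $\hat q$ over admissible pairs is at least $8\gamma_n/s$. Let $(\ell,j)$ be a maximizing pair, and let $\hat P$ be the frequency of bin $j-1$.

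2) *Adaptation.* Run (1) for $\lceil C_1M/(s\hat q)^2\rceil$ iterations with

$$\alpha=\frac j2,\qquad\beta=j\ell,\qquad\eta=\frac{\kappa s^2\hat q}{M\sqrt{\hat P}}.\tag{9}$$

Here $\kappa$ and $C_1$ are universal constants, fixed in Appendix D.

*Remark 3*: The bandwidth is the position of the sharpest fall in the square-root histogram, and the shape is half its bin index. Only widths $\ell\le s/(8\gamma_n)$ can end the tuning step, so $O(\log n)$ histograms suffice. Adaptation costs $O(m)$ operations per sample.

### *B. Sample complexity*

*Theorem 2*: Assume A1 and A2. With probability at least $1-\delta$, the algorithm ends with $\|\tilde W\|\le\varepsilon$ after at most

$$C\Big(m+\log\frac{2+J_A}\delta\Big)J_A\tag{10}$$

samples, including those used for tuning.

*Proof*: See Appendix D.

## V. LIMITS ON THE CONVERGENCE SPEED

Consider any recursion

$$W(i)=W(i-1)+f_i(e(i))X(i),\tag{11}$$

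where $f_i$ is chosen before sample $i$ is drawn. The choice may use the past samples, independent randomness, and even $p$ and $W_0$. Every schedule in (1) with $1\le\alpha_i\le A$ and $\eta_i\ge0$ has this form, with $f_i\in\mathcal F_A$.

*Theorem 3*: There are universal $m_0,c,\delta_0>0$ with the following property. Assume A1 and A2, and let $m\ge m_0$, $\|\tilde W(0)\|=R$ and $f_i\in\mathcal F_A$. Then

$$\Pr\big\{\|\tilde W(i)\|>\varepsilon\ \text{for all } i\le c\,mJ_A\big\}\ge\delta_0.\tag{12}$$

*Proof*: Appendix E shows that, conditionally on a past with $\|\tilde W(i-1)\|=s>0$,

$$\mathbf E\big[\|\tilde W(i)\|^{-2}\big]\le s^{-2}+CQ_A(s)/m.\tag{13}$$

Let $\bar Q(s)=\sup_{r\ge\min(s,R)}Q_A(r)$. This function is nonincreasing and dominates $Q_A$. By Property 2, it is comparable to $Q_A$ on $(0,R]$. Define

$$\Phi(y)=\int_{R^{-2}}^{\min(y,\varepsilon^{-2})}\frac{du}{\bar Q(u^{-1/2})}.$$

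Then $\Phi$ is concave and nondecreasing, and its maximum is $\Phi_*\asymp J_A$. By (4), $\Phi\ge-1/(R^2\bar Q(R))\ge-CJ_A$.

Let $\tau$ be the first time that $\|\tilde W\|\le\varepsilon$. Before $\tau$, concavity and (13) bound the expected increase of $\Phi(\|\tilde W\|^{-2})$ by $C/m$ per step. Consequently

$$\Phi_*-Cn/m\le\mathbf E\big[\Phi_*-\Phi(\|\tilde W(n\wedge\tau)\|^{-2})\big]\le CJ_A\Pr\{\tau>n\}.$$

Take $n=\lfloor cmJ_A\rfloor$ with $c$ small. ∎

*Remark 4*: Fix a failure probability below $\delta_0$, and let $m\ge\max\{m_0,\log(2+J_A)\}$. Theorems 2 and 3 show that the sample complexity of the GMCC has order exactly $mJ_A$. In this range, knowing the noise law saves at most a constant factor.

## VI. PARTICULAR NOISE MODELS

In Corollaries 1 and 2, constants may depend on $p$ and $R$. Call $p$ *regular at zero* if it is bounded and $\sup_{y>0}(p(0)-p(y))/y<\infty$. This implies $Q_1(0)<\infty$.

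First, we identify the noises for which the shape parameter improves the order of convergence.

*Corollary 1*: Let $p$ be regular at zero. For each fixed finite $A$, $J_A$ has order $\varepsilon^{-2}$ as $\varepsilon\to0$. Moreover, $J_\infty=o(\varepsilon^{-2})$ if and only if $\sqrt p$ is not Hölder continuous with exponent $\frac12$.

*Proof*: Property 2 and Remark 1 give $Q_1(R)\lesssim Q_A(s)\lesssim AQ_1(0)$ for $s\le R$. If $\sqrt p$ is Hölder-$\frac12$, then $Q_\infty(s)\lesssim Q_\infty(0)<\infty$. Conversely, if $Q_\infty(s)$ stays bounded along a sequence $s\to0$, passing to the limit at continuity points of $p$ shows that $\sqrt p$ is Hölder-$\frac12$. In all other cases $Q_\infty(s)\to\infty$. The claims follow from (3). ∎

Gaussian and Laplace noises with Gaussian outliers have finite Fisher information. For these two models of [1], the shape therefore gains only a constant factor.

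Second, we consider a jump in the density. This covers uniform noise with Gaussian outliers of any occurrence probability below one.

*Corollary 2*: Let $p$ be regular at zero and have a jump at some $b>0$. Then, uniformly in $A\in[1,\infty]$,

$$J_A\asymp\frac1\varepsilon+\frac1{A\varepsilon^2}.\tag{14}$$

Suppose also that $v$ has finite variance, $m\ge m_0$ and $\varepsilon\le R/4$. Then every estimator based on $n\le cm/\varepsilon$ samples has error above $\varepsilon$ with probability at least $1/2$, for some $W_0$ within distance $R$ of $W(0)$.

*Proof*: See Appendix F.

*Remark 5*: In the range of Remark 4, the best squared error after $n\ge Cm$ samples thus has order

$$\frac m{An}+\Big(\frac mn\Big)^2.$$

No schedule of bandwidths and step-sizes takes the MCC below order $m/n$. Allowing shapes up to $A$ gains a factor of order $A$, until $A$ reaches $n/m$. From there on, the GMCC is rate-optimal among all estimators.

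Third, we compare the GMCC with arbitrary nonlinearities.

*Corollary 3*: Let $p$ be a mixture of $L$ even log-concave densities. Then

$$I(s)\lesssim L\,Q_\infty(s)\log\Big(2+\frac1{s^2Q_\infty(s)}\Big).\tag{15}$$

Theorem 3 then holds for all measurable $f_i$, with $J_A$ replaced by $J_\infty/(L\log(2+J_\infty))$.

*Proof*: See Appendix G.

*Remark 6*: The logarithm in (15) is needed. For $p(x)=(1-|x|)_+$ and small $s$, we have $Q_\infty(s)\asymp1$. On $[1/2,1-s]$, however, $k_s\gtrsim1$ and $p_s(x)\lesssim1-x$, so $I(s)\gtrsim\log(1/s)$.

## VII. CONCLUSION

The value of the GMCC shape parameter is measured by the Hölder information of the error density. This quantity determines both the best efficacy and the sample complexity, and a histogram rule attains them without knowledge of the noise. When the noise density has a jump, a growing shape improves the weight error from order $\sqrt{m/n}$ to the optimal order $m/n$.

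We have not optimized the constants or tested the rule numerically. Tapped-delay-line inputs, shapes $\alpha<1$, and multimodal noises such as the binary noise of [1] are not covered.

## APPENDIX A
## PROOF OF PROPERTIES 1 AND 2

*Property 1.* Write $p=\int_{(0,\infty)}\mathbb 1_{[-y,y]}\,\mu(dy)$ with $\mu\ge0$. If $\varphi_s$ is the $N(0,s^2)$ density, then

$$k_s(x)=\int\varphi_s(x-y)\big[1-\exp(-2xy/s^2)\big]\mu(dy)=\frac1{\sqrt{2\pi}s^3}\int\!\!\int_{(x-y)^2/2}^{(x+y)^2/2}\exp(-u/s^2)\,du\,\mu(dy).$$

Thus $s^3k_s(x)$, and its integrals over intervals of $(0,\infty)$, are Laplace transforms of positive measures at $s^{-2}$. This gives positivity, monotonicity and log-convexity.

Now replace $(s,x)$ by $(2s,x')$. The bracket falls by a factor of at most 4. Since $(x'-y)^2\le2(x-y)^2+8s^2$, the Gaussian factor falls by a factor of at most $2\exp(1)$. This gives the constant 22.

*Property 2.* Let $\tilde Q(s)$ be the supremum (2) with denominator $h+x/A+s$. Then $0<\tilde Q(s)\le\min\{Q_A(s),p_s(0)/s\}$. By evenness, for all real $x,u$,

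$$|g_r(x)-g_r(x-u)|^2\le\tilde Q(r)(|u|+|x|/A+r).$$

We have $g_s(x)=\|g_r(x-Y)\|_{L^2}$ with $Y\sim N(0,s^2-r^2)$. Minkowski's inequality and $\mathbf E|Y|\le s$ give, for $x\ge0$,

$$g_s(x)\le g_r(x)+\sqrt{\tilde Q(r)(2s+x/A)},\tag{A.1}$$

$$(g_s(x)-g_s(x+h))^2\le\tilde Q(r)(h+x/A+2s).$$

This proves item 4 and $\tilde Q(s)\le2\tilde Q(r)$.

Choose $x,h$ such that $d=g_s(x)-g_s(x+h)$ satisfies $d^2\ge\tilde Q(s)h'/2$, where $h'=h+x/A+s$. The pair $(x,h')$ gives item 3 for $\tilde Q$. By (A.1), $g_{2s}(x)\le g_s(x)+\sqrt8d\le4g_s(x)$. By Property 1, $p_{2s}(x)-p_{2s}(x+h)\ge d\,g_s(x)/8$. Hence $g_{2s}(x)-g_{2s}(x+h)\ge d/64$, and $\tilde Q(2s)\gtrsim\tilde Q(s)$.

It remains to show that $Q_A(s)\lesssim\tilde Q:=\tilde Q(s)$. Only pairs with $h+x/A<s$ need attention. For such a pair, Property 1 compares $k_s$ on $[x,x+h]$ with $k_{2s}$ on $[x+s,x+2s]$. With $d=g_s(x)-g_s(x+h)$, we get

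$$d\,g_s(x)\lesssim\frac hs\big(p_{2s}(x)-p_{2s}(x+2s)\big)\lesssim\frac hs\sqrt{\tilde Qs}\Big(g_s(x)+\sqrt{\tilde Qs}\Big)\le\sqrt{\tilde Qh}\,g_s(x)+\tilde Qh .$$

Since $g_s(x)\ge d$, it follows that $d^2\lesssim\tilde Qh$. ∎

## APPENDIX B
## PROOF OF PROPERTIES 4 AND 5

Write $Q=Q_A(r)\asymp Q_A(s)$.

*Property 4.* Call $G_j=\sqrt{P_j/(2\ell)}$ the height of bin $j$. The heights decrease in $j$, and $q(\ell,j)=\sqrt{2/\ell}\,(G_{j-1}-G_j)$.

By Property 2 there are $x$ and $h\ge r+x/A$ with $g_r(x)-g_r(x+h)\ge c_1\sqrt{Qh}$. Choose $\ell\in2^{\mathbb Z}s$ with $c_1^2h/8<\ell\le c_1^2h/4$.

The last bin inside $[0,x]$ has height at least $g_r(x)$. If there is no such bin, use the first bin, whose height is at least $g_r(0)-\sqrt{Q\ell}\ge g_r(x)-c_1\sqrt{Qh}/2$. The first bin inside $[x+h,\infty)$ has height at most $g_r(x+h)$. These two bins are a bounded number of bins apart. So $G_{j-1}-G_j\gtrsim\sqrt{Qh}$ for some $2\le j\le CA$.

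Now double $\ell$ and replace $j$ by $\lfloor j/2\rfloor+1$. If $j$ is odd, the difference of heights does not decrease. If $j$ is even, the new left height is at least $(G_{j-1}+G_j)/2$ and the new right height is at most $G_j$. In both cases at least half the difference survives, while $j-2$ is at least halved.

After a bounded number of doublings, $\ell\ge s$ and $j-2\le A/2$. Since $j$ is an integer, this implies $j\le2A$. We still have $\ell\asymp h$, so $q\gtrsim\sqrt Q$.

*Property 5.* Write $f=f_{\alpha,\beta}$ and note that $\beta/\alpha=2\ell$. For $0<x\le\beta$,

$$f(x)\le(x/\beta)^{\alpha-1}\le\min\{1,\exp(1-(\beta-x)/(2\ell))\}.$$

For $x\ge\beta$, the number $u=(x/\beta)^\alpha$ is at least $1+(x-\beta)/(2\ell)$, and $f(x)\le u\exp(-u)\le\exp(-u/2)$. Thus $|f|\le\min(1,3F)$. On $(\beta-2\ell,\beta]$ we also have $f\ge(1-1/\alpha)^{\alpha-1}\exp(-1)\ge\exp(-2)$.

Next, $p_r(\beta-\ell)\le P/(2\ell)$, $Q\lesssim q^2\le P/\ell^2$ and $\beta/A\le2\ell$. Monotonicity and (2) therefore give

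$$p_r(x)\lesssim(P/\ell)(1+|x-\beta|/\ell)\qquad(x\ge0).\tag{B.1}$$

Hence $\mathbf EF(v+rZ)^2\lesssim P$. Since $F(v+rZ)\ge F(v)\exp(-|Z|/2)$, the first bound in (7) follows.

Let $\Delta(t)=p_t(\beta-2\ell)-p_t(\beta)$, so that $\int_0^\infty fk_t\ge\exp(-2)\Delta(t)$. We have

$$\Delta(r)\ge(P_{j-1}-P_j)/(2\ell)\ge q\sqrt P/2 .$$

For $r\le t\le2s$, Property 1 gives $\Delta(t)\ge\Delta(r)/8$.

For smaller $t$ we interpolate. Property 2 and (B.1) give $g_{2s}(\beta-2\ell)\lesssim\sqrt{P/\ell}$. By (2), $\Delta(2s)\lesssim\sqrt{QP}\lesssim\Delta(r)$. For $s/4\le t\le r$, write $r^{-2}=\theta t^{-2}+(1-\theta)(2s)^{-2}$, where $1/64\le\theta\le1$. Log-convexity of $\Lambda(t)=t^3\Delta(t)$ in $t^{-2}$ yields

$$\Lambda(r)\le\Lambda(t)^\theta\Lambda(2s)^{1-\theta}\le\Lambda(t)^\theta(C\Lambda(r))^{1-\theta}.$$

Thus $\Delta(t)\gtrsim\Delta(r)$. ∎

## APPENDIX C
## PROOF OF THE UPPER BOUND IN THEOREM 1

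Drop the subscript $s$, and put $Q=Q_A(s)$ and $V=\int_0^\infty f^2p$. We show that $\int_0^\infty fk\lesssim\sqrt{QV}$.

By monotone convergence and scaling, we may assume that $f$ has compact support and maximum 1. On $[0,\infty)$ we use its upper semicontinuous version, with $f(0)=f(0+)$. Let $a_0$ be the smallest maximizer. For $i\ge1$, put

$$[a_i,b_i]=\{x\ge0:f(x)\ge2^{-i}\},\qquad\ell_i=a_{i-1}-a_i.$$

Log-concavity shows that $\ell_i$ decreases to zero and that $b_i-a_0\le i(b_1-a_0)$. Monotonicity of $f(x)/x^A$ gives $a_{i+1}\le2^{-1/A}a_i$. With $g_i=g(a_i)$, we therefore have, for $i\ge0$,

$$a_i/A\le2\ell_{i+1},\qquad\ell_{i+1}g_i^2\le4^{i+1}V.\tag{C.1}$$

*To the right of $a_0$.* We have $\int_{a_0}^{b_i}p\le i\int_{a_0}^{b_1}p\le4iV$. By (5) and (C.1),

$$\int_{a_0}^\infty fk\le\sum_{i\ge1}2^{1-i}\big(p(a_0)-p(b_i)\big)\lesssim\sum_{i\ge1}2^{-i}\sqrt{iQV}\lesssim\sqrt{QV}.$$

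*To the left of $a_0$.* The integral is at most $\sum_{i\ge1}2^{1-i}D_i$, where $D_i=g_i^2-g_{i-1}^2$. By (5) and (C.1),

$$D_i^2\lesssim Q\min\{4^iV,\ \ell_ig_i^2\}.\tag{C.2}$$

Let $n\ge1$ be the first index with $g_n^2\ge Q\ell_n$. We split the sum into three parts.

i) The terms $i=n-1$ and $i=n$ are $O(\sqrt{QV})$ by (C.2).

ii) For $i>n$, (2) and (C.1) give $g_i-g_n\le\sqrt{Q(i-n+2)\ell_n}\le\sqrt{i-n+2}\,g_n$. Thus $\ell_ig_i^2\lesssim(i-n)\ell_{n+1}g_n^2\lesssim(i-n)4^nV$. By (C.2), these terms sum to $O(\sqrt{QV})$.

iii) For $i\le n-2$, we have $\ell_{i+1}\ge\ell_{n-1}>g_{n-1}^2/Q$. So (C.1) gives $2^{-i}g_i\le2\sqrt{QV}/g_{n-1}$. Since $D_i\le2g_i(g_i-g_{i-1})$ and these increments total at most $g_{n-1}$, the sum is again $O(\sqrt{QV})$. ∎

## APPENDIX D
## PROOF OF THEOREM 2

Condition on a stage starting with $\|\tilde W\|\le s$, and put $H=s^2Q_A(s)$. We show that the stage ends with $\|\tilde W\|\le s/2$, except with probability $2\delta'$.

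*Tuning.* The records are independent copies of $|v+rZ|$, where $r^2=s^2+\|\tilde W\|^2\in[s^2,2s^2]$. We use the Vapnik–Chervonenkis relative deviation bound [12, Theorem 5.1]. With probability at least $1-2\zeta$, the probability $\pi$ and empirical frequency $\hat\pi$ of every interval satisfy

$$|\hat\pi-\pi|\le2\sqrt{\max(\pi,\hat\pi)\big(2\log(2n+1)+\log(4/\zeta)\big)/n}.$$

Take $\zeta=\delta'/(2n)$ for $n=2,4,\dots$. Except with probability $\delta'$, we then have $|\sqrt{\hat\pi}-\sqrt\pi|\le\gamma_n$ for all these $n$ and all intervals. So every admissible $q(\ell,j)$ is estimated to within $2\gamma_n/s$.

Let $q_0\gtrsim\sqrt{Q_A(s)}$ be the value given by Property 4. Tuning has stopped once $10\gamma_n\le sq_0$, so it takes $O(H^{-1}\log(2+1/(\delta'H)))$ samples.

At the stopping time $2\gamma_n/s\le\hat q/4$. Hence $\hat q\ge4q_0/5$, and the selected pair has $q\asymp\hat q$. Also $\sqrt{\hat P}\ge s\hat q\ge8\gamma_n$, so $\hat P\asymp P$. Property 5 thus applies with universal constants.

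*Adaptation.* Put $U=\exp(M\|\tilde W\|^2/s^2)$, and let $\omega=M\eta/s=\kappa s\hat q/\sqrt{\hat P}\le\kappa$. Consider one step from $\|\tilde W\|=t\le2s$, and write $\tilde W^TX=tZ$. With $f=f_{\alpha,\beta}(v+tZ)$, the increment of $\log U$ is

$$\xi=-2\omega(t/s)Zf+\omega^2f^2\|X\|^2/M .$$

Let $Y=4|Z|+\|X\|^2/M$ and take $\kappa\le1/16$. Then $|\xi|\le\omega|f|Y\le\kappa Y$ and $|f|\le3F(v)\exp(|Z|/2)$. Since $M\ge m$ and $v$ is independent of $X$, (7) gives

$$\mathbf E\big[\omega^2f^2\|X\|^2/M+\xi^2\exp|\xi|\big]\lesssim\omega^2P\lesssim\kappa^2(s\hat q)^2.$$

Gaussian integration by parts gives $\mathbf E[Zf]=2t\int_0^\infty f_{\alpha,\beta}k_t\ge0$. So the first term of $\xi$ has nonpositive mean. For $t\ge s/4$, (7) bounds this mean by $-c\kappa(s\hat q)^2$.

Now use $\exp\xi\le1+\xi+\xi^2\exp|\xi|$, and fix $\kappa$ small. There is a universal $C_1\ge1$ such that, with $\rho=(s\hat q)^2/C_1\le1$, the mean of $\exp\xi$ is at most $1-\rho$ for $s/4\le t\le2s$, and at most $1+\rho$ for $t<s/4$. Thus, while $\|\tilde W\|\le2s$,

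$$\mathbf E[U_i\mid\text{past}]\le(1-\rho)U_{i-1}+2\rho\exp(M/16).\tag{D.1}$$

The adaptation lasts $n=\lceil M/\rho\rceil$ steps, and $U_0\le\exp M$. Let $\tau$ be the first time that $\|\tilde W\|>2s$. Optional stopping in (D.1) gives

$$\Pr\{\tau\le n\}\le(2M+3)\exp(-3M).$$

Iterating (D.1) gives $\mathbf E[U_n;\tau>n]\le3\exp(M/16)$. By Markov's inequality, the probability that $\tau>n$ and the final error exceeds $s/2$ is at most $3\exp(-3M/16)$. By the choice of $M$, these two probabilities total at most $\delta'$.

*All stages.* A union bound gives success probability at least $1-\delta$. By Property 2 and (4), the sum of $1/H$ over the stages is $O(J_A)$. Since $H\lesssim1$, we also have $K\lesssim J_A$. Adding the lengths of the stages gives (10). ∎

## APPENDIX E
## PROOF OF INEQUALITY (13)

Write $\tilde W(i-1)^TX(i)=sZ$ and $\|X(i)\|^2=Z^2+\chi$. Here $\chi\sim\chi^2_{m-1}$ is independent of $(Z,v)$, and $\mathbf E\chi^{-1}=1/(m-3)\le4/m$ for $m\ge4$.

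Put $t=f_i(e)/s$, and let $T=T(e)$ be $t$ clipped to $[-a,a]$, where $a=4/\sqrt m$. Then $T\in\mathcal F_A$. The quantity to be bounded is $s^{-2}\mathbf EG$, where

$$G=\mathbf E_\chi\big[((1-tZ)^2+t^2\chi)^{-1}\big].$$

We claim that, for a sufficiently small $c\le1/32$,

$$G\le1+2TZ-cmT^2+CT^2(1+Z^4).\tag{E.1}$$

Since $mT^2\le16$, we always have $1+2TZ+4T^2Z^2-cmT^2\ge1/4$. There are three cases.

i) If $|t|>a$, then $G\le4/(mt^2)\le1/4$.

ii) If $|t|\le a$ and $|tZ|\ge1/2$, then $G\le4/(mt^2)\le64t^2Z^4$.

iii) If $|t|\le a$ and $u=tZ$ has $|u|<1/2$, use

$$\frac1{(1-u)^2+t^2\chi}\le1+2u+8u^2-c'\min(t^2\chi,1),$$

together with $\mathbf E\min(t^2\chi,1)\ge t^2\mathbf E\min(\chi,m/16)\gtrsim mt^2$.

Each case gives (E.1).

Next let $Q=Q_A(s)$ and $V=\int_0^\infty T^2p_s$. We show that

$$\mathbf E[T^2(1+Z^4)]\lesssim V+a^2s^2Q.\tag{E.2}$$

As $(1+z^4)\varphi_1(z)\lesssim\varphi_2(z)$, the left side is $O(\int_0^\infty T^2p_{2s})$. For $x\ge0$ we have $p_{2s}(x)\le\mathbf Ep_s((x-u)_+)$, where $u$ has the law of $\sqrt3s|Z|$. Fix $u$, and split $\int_0^\infty T(x)^2p_s((x-u)_+)\,dx$.

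On $x\ge As+u$, we have $T(x)\le T(x-u)\exp(u/s)$. This range contributes at most $V\exp(2u/s)$, and it is empty if $A=\infty$.

On $x<As+u$, (2) gives

$$p_s((x-u)_+)\le2p_s(x)+2Q(u+s).\tag{E.3}$$

Let $x_0=\min\{x\ge0:p_s(x)\le Qs\}$. By (E.3), the part with $x<x_0$ contributes at most $(4+2u/s)V$. If the remaining part is nonempty, (E.3) applies at $x_0$, and that part contributes at most

$$V+a^2\int_{x_0}^\infty\big[p_s((x-u)_+)-p_s(x)\big]dx\le V+a^2u\,p_s((x_0-u)_+)\le V+a^2Qu(4s+2u).$$

Averaging over $u$ proves (E.2).

Finally, Theorem 1 gives $\mathbf E[TZ]=s\int_{\mathbb R}Tk_s\lesssim s\sqrt{QV}$. For $m\ge m_0$, (E.1) and (E.2) yield

$$\mathbf EG-1\le Cs\sqrt{QV}-cmV+Cs^2Q/m\lesssim s^2Q/m,$$

where the last step maximizes over $V$. ∎

## APPENDIX F
## PROOF OF COROLLARY 2

Property 2 gives $Q_A(s)\lesssim\min\{p(0)/s,\ AQ_1(0)\}$. As $s\to0$,

$$p_s(b-s)-p_s(b+s)\to\big(p(b-)-p(b+)\big)\Pr\{|Z|<1\}>0.$$

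So $Q_A(s)\gtrsim1/(s+1/A)$ for small $s$. For the remaining $s\le R$, use $Q_A(s)\gtrsim Q_1(R)>0$. Thus $Q_A(s)\asymp1/(s+1/A)$ on $(0,R]$, and integration gives (14).

For the minimax bound, note that $sk_s(x)=\mathbf E[Z(p(x-sZ)-p_s(x))]$. By the Cauchy–Schwarz inequality,

$$s^2k_s(x)^2\le2p_s(x)\,\mathbf E\big[Z^2|p(x-sZ)-p_s(x)|\big].$$

Since $\|p(\cdot-u)-p\|_1\le2p(0)|u|$, we obtain $I(s)\le Cp(0)/s$. For finite-variance noise, the integral form of de Bruijn's identity [13] states that the differential entropy satisfies

$$\operatorname{Ent}(p_t)-\operatorname{Ent}(p)=\int_0^tsI(s)\,ds.$$

This difference is therefore at most $Cp(0)t$.

Draw $W_0$ uniformly from $\exp(cm)$ points on the sphere of radius $4\varepsilon$ about $W(0)$, chosen with pairwise distances above $2\varepsilon$. Use the reference law in which $d-W(0)^TX$ has density $p_{4\varepsilon}$ and is independent of $X$. Under each hypothesis, one sample has relative entropy $\operatorname{Ent}(p_{4\varepsilon})-\operatorname{Ent}(p)$ from this law. The mutual information between $W_0$ and $n$ samples is thus at most $Cnp(0)\varepsilon$. Fano's inequality completes the proof, after enlarging $m_0$ if necessary. ∎

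## APPENDIX G
## PROOF OF COROLLARY 3

Put $Q=Q_\infty(s)$ and $H=\min(1,s^2Q)$. Write $p_s=\sum_j\pi_ju_j$, where the smoothed components $u_j$ are even and log-concave. On $(0,\infty)$, each score $\sigma_j=-u_j'/u_j$ is nonnegative and nondecreasing. Since $s\sigma_j$ is a conditional expectation of $Z$, we have $\int\sigma_j^4u_j\le3/s^4$. Let

$$B_j=\{x>0:\ \sigma_j(x)>1/(s\sqrt H)\ \text{ or }\ u_j(x)<H^2u_j(0)\}.$$

Markov's inequality and the log-concavity bound $u_j(x+y)u_j(0)\le u_j(x)u_j(y)$, for $x,y\ge0$, give $\int_{B_j}u_j\le4H^2$. By Cauchy–Schwarz, $\int_{B_j}\sigma_j^2u_j\le4Q$.

At each $x>0$, split $k_s=\sum_j\pi_j\sigma_ju_j$ into three sums. The terms with $x\in B_j$ contribute $O(Q)$ to $I(s)$, again by Cauchy–Schwarz. The other terms with $\sigma_j<\sqrt H/s$ total at most $\sqrt Q\,p_s$, and also contribute $O(Q)$.

Call the remaining sum $k_*$. Since $k_*\le\min\{k_s,\ p_s/(s\sqrt H)\}$, the half-line where $p_s<H^{3/2}/s$ contributes at most $H/s^2\le Q$ to $\int k_*^2/p_s$.

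Elsewhere, $p_s$ lies in $[H^{3/2}/s,\ 1/s]$. Each term of $k_*$ has $\sigma_j\in[\sqrt H/s,\ 1/(s\sqrt H)]$ and $u_j\in[H^2u_j(0),\ u_j(0)]$. Cut the axis wherever one of these monotone functions crosses an endpoint or a dyadic level of its stated range. This gives $O(L\log(2/H))$ intervals $S$, on each of which $k_*$ and $p_s$ vary by a factor of at most 4. By (5),

$$\int_S\frac{k_*^2}{p_s}\lesssim\frac{(\int_Sk_s)^2}{\int_Sp_s}\le32Q.$$

Summing over the intervals proves (15).

For arbitrary measurable $f_i$, inequality (E.1) still holds. So does (E.2) with $A=\infty$, applied on each half-line, because its proof then uses only $|T|\le a$. Replacing Theorem 1 by the Cauchy–Schwarz inequality gives (13) with $I(s)$ in place of $Q_A(s)$.

By (4), (15) and the fact that $I$ is nonincreasing, $I(s)\lesssim L\log(2+J_\infty)\bar Q(s)$ for all $s\ge\varepsilon$. The proof of Theorem 3 now applies, with an expected increase of at most $CL\log(2+J_\infty)/m$ per step. ∎
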